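# Optimal transport mapping via monotone limits: a simple proof of the minimax formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and self-contained proof of the theorem of Makkuva, Taghvaei, Oh and Lee that a minimax optimization over two convex functions yields the 2-Wasserstein distance and the optimal transport map. The original proof relies on Kantorovich duality, the existence of dual optimizers, and Brenier's theorem. Our proof uses none of these. The main observation is that the pointwise lower and upper limits of a normalized, rapidly minimizing sequence of dual pairs already form an optimal pair. A first variation then produces the transport map, and with it a saddle point. The argument covers unbounded supports directly. Beyond elementary integration theory, it needs only the almost everywhere differentiability of convex functions, which is already required to state the theorem.

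## 1 Introduction

Many learning tasks call for a map that carries a source distribution $Q$ to a target distribution $P$ at minimal quadratic cost. Makkuva et al. (2020) compute such a map by training two input convex neural networks against each other. Their method rests on their Theorem 3.3: over all convex functions, the value of this game gives $W_2^2(P,Q)$, and it is attained at a pair whose second member has the optimal map as its gradient.

The published proof is brief because it starts from the central results of optimal transport theory (Villani, 2003, Theorems 1.3, 2.9 and 2.12). Those results hold nearly all of the difficulty. Indeed, the minimax theorem itself asserts that the gradient of a convex function transports $Q$ to $P$, which is the theorem of Brenier (1991). The usual proofs of this fact extract a limit by compactness in a space of measures or functions.

Our key step is to replace compactness by order. Two feasible dual pairs can be merged by a pointwise minimum and maximum, and the error of the merged pair is at most the sum of the two errors. If the errors of a sequence are summable, a whole tail can be merged at once, and monotone convergence gives an optimizer. We then follow the variational idea of Gangbo (1994), in a form that uses only the definition of the derivative. This proves the minimax theorem under its original hypotheses (Theorem 3.1). The entire argument is in Appendix A. As a by-product, the accompanying stability estimate reduces to one midpoint inequality (Theorem 3.4).

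**Notation.** Scalar functions on $\mathbb R^d$ are Borel, defined everywhere, and valued in $(-\infty,+\infty]$. The value $+\infty$ is also allowed in Makkuva et al. (2020, Appendix A). We write $L^1(P)$ for the functions with $\mathbb E_P|f|<\infty$, and $\mathtt{CVX}(P)$ for the convex ones among them. Throughout, $X\sim P$ and $Y\sim Q$, and $T_\#Q$ is the law of $T(Y)$. The symbols $\wedge$ and $\vee$ stand for minimum and maximum. The conjugate of $f\not\equiv+\infty$ is $f^*(y)=\sup_x\{\langle x,y\rangle-f(x)\}$. Being a supremum of affine functions, it is convex, lower semicontinuous, and bounded below by an affine function.

## 2 Background on quadratic optimal transport

Fix probability distributions $P$ and $Q$ on $\mathbb R^d$ whose second moments are finite, and set $C_{P,Q}=\frac12\mathbb E\|X\|^2+\frac12\mathbb E\|Y\|^2$. With $\Pi(P,Q)$ the set of couplings of $P$ and $Q$, define

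$$
W_2^2(P,Q)=\inf_{\pi\in\Pi(P,Q)}\tfrac12\,\mathbb E_\pi\|X-Y\|^2
=C_{P,Q}-\sup_{\pi\in\Pi(P,Q)}\mathbb E_\pi\langle X,Y\rangle. \tag{1}
$$

An *optimal transport map* from $Q$ to $P$ minimizes $\mathbb E_Q\|T(Y)-Y\|^2$ subject to $T_\#Q=P$.

We call a pair $(f,g)\in L^1(P)\times L^1(Q)$ *admissible* if

$$
f(x)+g(y)\ge\langle x,y\rangle\qquad\text{for all }x,y\in\mathbb R^d. \tag{2}
$$

The *dual problem* is to minimize $J(f,g)=\mathbb E_P[f]+\mathbb E_Q[g]$ over admissible pairs. We denote its infimum by $m$, and assume no relation between $m$ and (1).

We use one standard fact about convex functions: a convex function on $\mathbb R^d$ is differentiable Lebesgue-a.e. in the interior of the set where it is finite (Rockafellar, 1970, Theorem 25.5). That set is convex, so its boundary is Lebesgue-null. Hence, if $Q$ has a density, every $g\in\mathtt{CVX}(Q)$ is finite near and differentiable at $Q$-a.e. point $y$. At such a point,

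$$
g^*(x)+g(y)=\langle x,y\rangle\quad\Longleftrightarrow\quad x=\nabla g(y), \tag{3}
$$

since each side says that $y$ maximizes the concave function $\langle x,\cdot\rangle-g$.

Like Gangbo (1994), we solve the dual problem first and read off the transport map from its solution. We compare the available proofs in Remark 3.3, and give the origin of each ingredient in Appendix D.

## 3 An elementary approach to the minimax formulation

Our goal is to prove the following theorem directly from the definitions. Let $\mathcal F=\{f\in\mathtt{CVX}(P): f^*\in L^1(Q)\}$. When $Q$ has a density, define for $f\in\mathcal F$ and $g\in\mathtt{CVX}(Q)$

$$
\mathcal V(f,g)=-\mathbb E_P[f(X)]+\mathbb E_Q\big[f(\nabla g(Y))-\langle Y,\nabla g(Y)\rangle\big].
$$

The second integrand is at least $-f^*(Y)$, so $\mathcal V(f,g)$ is well defined in $(-\infty,+\infty]$.

**Theorem 3.1** (Makkuva et al., 2020, Theorem 3.3). *Suppose that $P$ and $Q$ have finite second moments and that $Q$ has a density. Then*

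$$
W_2^2(P,Q)=\sup_{f\in\mathcal F}\ \inf_{g\in\mathtt{CVX}(Q)}\mathcal V(f,g)+C_{P,Q}. \tag{4}
$$

*The supremum is attained at some $f_0$, and the corresponding infimum at some $g_0$, such that $\nabla g_0$ is the optimal transport map from $Q$ to $P$. This map is unique $Q$-a.e.*

*Proof sketch.* Take admissible pairs with $J(f_k,g_k)\le m+2^{-k}$ and $\mathbb E_P[f_k]=0$. The identity $a\wedge b+a\vee b=a+b$ and monotone convergence show that $(\liminf f_k,\limsup g_k)$ minimizes $J$. Conjugation turns it into a convex minimizer $(f_0,g_0)$. Perturbing $f_0$ by a bounded Lipschitz function gives $(\nabla g_0)_\#Q=P$. Then (2) and (3) yield $W_2^2(P,Q)=C_{P,Q}-m$ and

$$
\mathcal V(f,g_0)=-m\le\mathcal V(f_0,g)\qquad\text{for all }f\in\mathcal F,\ g\in\mathtt{CVX}(Q), \tag{5}
$$

which imply (4). The complete proof is in Appendix A. ∎

**Remark 3.2.** Theorem 3.1 provides one optimal pair. In discussing it, Makkuva et al. also say that *every* exact solution $(f,g)$ of (4) has $\nabla g$ equal to the optimal map. We verify this complement in Appendix C.

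**Remark 3.3.** Table 1 compares the routes to Theorem 3.1 when the proofs of the quoted transport theorems are counted. The shortest earlier route that we know at this generality goes through cyclical monotonicity. It constructs a coupling by weak compactness, proves a combinatorial property of its support, builds a convex potential from chains of points in that support, and checks that the potential is integrable. Here the potential is an explicit pointwise limit followed by conjugation, and its integrability comes with the construction. No subsequence is extracted, no topology on measures or functions is introduced, and $P$ and $Q$ are never truncated or approximated.

| Route | Source of an optimizer | Further ingredients |
|---|---|---|
| Makkuva et al. (2020), through Villani (2003) | Prokhorov's theorem for couplings, and a second compactness argument for potentials | Kantorovich duality; solution of the inner problem for every $f$ |
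| Cyclical monotonicity (McCann, 1995; Gangbo and McCann, 1996) | Weak compactness of measures | Cyclical monotonicity of the support; Rockafellar's construction; integrability of the potential |
| Dual variation (Gangbo, 1994) | Compactness of potentials in the bounded case | First variation; separate treatment of the unbounded case |
| This paper | Monotone convergence | First variation |

*Table 1. Ingredients of the routes to Theorem 3.1. All four use the a.e. differentiability of convex functions.*

### 3.1 Stability analysis of approximate solutions

Relation (5) also controls pairs that solve (4) only approximately. Let $I(f)=\inf_{g\in\mathtt{CVX}(Q)}\mathcal V(f,g)$, and define the inner and outer gaps

$$
\epsilon_1=\mathcal V(f,g)-I(f),\qquad \epsilon_2=\sup_{\tilde f\in\mathcal F}I(\tilde f)-I(f).
$$

The next estimate is proved in Appendix B.

**Theorem 3.4.** *Under the hypotheses of Theorem 3.1, let $f\in\mathtt{CVX}(P)$ be $\alpha$-strongly convex with $\alpha>0$, and let $g\in\mathtt{CVX}(Q)$. Then $f\in\mathcal F$ and*

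$$
\|\nabla g-\nabla g_0\|_{L^2(Q)}^2\le\frac4\alpha(\epsilon_1+\epsilon_2).
$$

*The constant $4$ cannot be lowered.*

This is Theorem 3.6 of Makkuva et al. (2020) with its constant corrected. They state it with $2/\alpha$, whereas their final triangle inequality gives $\frac2\alpha(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2$. That form appears in Rout et al. (2022, Theorem 4.3) and implies the inequality above, so the inequality itself is not new.

## 4 Conclusion

We proved the minimax characterization of $W_2^2$ and of the optimal transport map without appealing to any theorem of optimal transport. The order structure of the dual constraint supplies a minimizer, and one variation shows that its gradient has the required law. Duality, optimality of the map and the saddle point all follow from these two facts.

## A Proof of Theorem 3.1

**Step 1: the dual problem has a convex minimizer.** Let $\bar x=\mathbb E[X]$ and $\bar y=\mathbb E[Y]$. Integrating (2) in one variable at a time shows that every admissible pair satisfies

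$$
f(x)\ge\langle x,\bar y\rangle-\mathbb E_Q[g],\qquad g(y)\ge\langle\bar x,y\rangle-\mathbb E_P[f]. \tag{6}
$$

In particular, $J(f,g)\ge\langle\bar x,\bar y\rangle$. Since $(\frac12\|\cdot\|^2,\frac12\|\cdot\|^2)$ is admissible, $m$ is finite. Call $e(f,g)=J(f,g)-m\ge0$ the *error* of an admissible pair.

If $(f,g)$ and $(\tilde f,\tilde g)$ are admissible, so are $(f\wedge\tilde f,\,g\vee\tilde g)$ and $(f\vee\tilde f,\,g\wedge\tilde g)$. Because $a\wedge b+a\vee b=a+b$, the two new errors have the same sum as the two old ones. Errors are nonnegative, so

$$
e(f\wedge\tilde f,\ g\vee\tilde g)\le e(f,g)+e(\tilde f,\tilde g). \tag{7}
$$

For $k\ge1$, choose an admissible pair $(f_k,g_k)$ with error at most $2^{-k}$. Moving a constant from $f_k$ to $g_k$, we arrange that $\mathbb E_P[f_k]=0$. Then (6) gives integrable lower bounds independent of $k$:

$$
f_k(x)\ge\langle x,\bar y\rangle-m-1,\qquad g_k(y)\ge\langle\bar x,y\rangle. \tag{8}
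$$

By (7) and induction, for $n\le N$ the pair

$$
\Big(\min_{n\le k\le N}f_k,\ \max_{n\le k\le N}g_k\Big)
$$

is admissible with error at most $\sum_{k\ge n}2^{-k}=2^{1-n}$.

Let $N\to\infty$, and then $n\to\infty$. In each of these two limits one component decreases and the other increases, so monotone convergence applies to both. The decreasing component has an integrable limit by (8). The increasing one then has an integrable limit because $J\le m+1$. Inequality (2) passes to the limit, since by (8) neither component tends to $-\infty$ at any point. Thus each limit preserves admissibility and commutes with $J$, and

$$
(f_\infty,g_\infty)=\big(\liminf_k f_k,\ \limsup_k g_k\big)
$$

is admissible with error $0$.

To obtain convexity, note that

$$
(f,g)\text{ admissible}\quad\Longrightarrow\quad f^*\le g\ \text{ and }\ (f,f^*)\text{ admissible}. \tag{9}
$$

Indeed, (2) says exactly that $f^*\le g$, and $f^*$ is integrable because it lies between an affine function and $g$. The same holds with the two components exchanged. Therefore $g_0=f_\infty^*$ and $f_0=g_0^*$ form an admissible pair of convex functions with $J(f_0,g_0)=m$. Applying (9) to this pair shows that $f_0\in\mathcal F$.

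**Step 2: $\nabla g_0$ transports $Q$ to $P$.** Let $h$ be $1$-Lipschitz with $|h|\le1$, and for $t>0$ put $\psi_t=(f_0-th)^*$. The pair $(f_0-th,\ g_0+t)$ is admissible. By (9), $\psi_t\le g_0+t$ and $J(f_0-th,\psi_t)\ge m=J(f_0,g_0)$. The latter inequality reads

$$
\mathbb E_P[h(X)]\le\mathbb E_Q\Big[\frac{\psi_t(Y)-g_0(Y)}{t}\Big]. \tag{10}
$$

Fix a point $y$ where $g_0$ is differentiable, and let $p=\nabla g_0(y)$. Given $x$, pick a unit vector $u$ with $\langle x-p,u\rangle=\|x-p\|$. Then $h(x)\le h(p)+\langle x-p,u\rangle$. Together with (2), this gives

$$
\begin{aligned}
\langle x,y\rangle-f_0(x)+th(x)
&\le\langle x,y+tu\rangle-f_0(x)-t\langle p,u\rangle+th(p)\\
&\le g_0(y+tu)-t\langle p,u\rangle+th(p)\\
&=g_0(y)+th(p)+o(t).
\end{aligned}
$$

By the definition of differentiability, the term $o(t)$ is uniform over unit vectors $u$, and hence over $x$. Taking the supremum over $x$, we get

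$$
\limsup_{t\downarrow0}\frac{\psi_t(y)-g_0(y)}{t}\le h(\nabla g_0(y)).
$$

This holds for $Q$-a.e. $y$, and the integrand in (10) is at most $1$. Fatou's lemma along $t=1/n$ therefore yields $\mathbb E_P[h(X)]\le\mathbb E_Q[h(\nabla g_0(Y))]$. Replacing $h$ by $-h$ gives equality. Bounded Lipschitz functions determine a probability measure, so $(\nabla g_0)_\#Q=P$.

**Step 3: optimality and the saddle point.** Integrating (2) against any coupling $\pi$ gives

$$
\mathbb E_\pi\langle X,Y\rangle\le J(f_0,g_0)=m.
$$

Since $f_0=g_0^*$, (3) shows that equality holds exactly when $X=\nabla g_0(Y)$ almost surely. By Step 2, the law of $(\nabla g_0(Y),Y)$ is a coupling. It is therefore the unique optimizer in (1), and

$$
\mathbb E_Q\langle Y,\nabla g_0(Y)\rangle=m,\qquad W_2^2(P,Q)=C_{P,Q}-m. \tag{11}
$$

Every transport map induces a coupling, so $\nabla g_0$ is the $Q$-a.e. unique optimal transport map.

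For $f\in\mathcal F$, the two terms of $\mathcal V(f,g_0)$ that contain $f$ cancel by Step 2, and (11) leaves $\mathcal V(f,g_0)=-m$. For $g\in\mathtt{CVX}(Q)$, inequality (2) for $(f_0,g_0)$ at the point $(\nabla g(Y),Y)$ gives

$$
\mathcal V(f_0,g)\ge-\mathbb E_P[f_0]-\mathbb E_Q[g_0]=-m.
$$

This proves (5). Consequently, the inner infimum in (4) is at most $-m$ for every $f$. For $f=f_0$ it equals $-m$ and is attained at $g_0$. With (11), the theorem follows. ∎

## B Proof of Theorem 3.4

The convex function $f-\frac\alpha2\|\cdot\|^2$ has an affine minorant, so $f^*$ grows at most quadratically and $f\in\mathcal F$. Also, $I(f)$ is finite, since $-J(f,f^*)\le I(f)\le-m$. Strong convexity gives

$$
f\Big(\frac{a+b}2\Big)+\frac\alpha8\|a-b\|^2\le\frac{f(a)+f(b)}2 .
$$

Take $a=\nabla g(Y)$ and $b=\nabla g_0(Y)$. Since $(g+g_0)/2\in\mathtt{CVX}(Q)$, we obtain

$$
I(f)+\frac\alpha8\|\nabla g-\nabla g_0\|^2_{L^2(Q)}
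\le\frac{\mathcal V(f,g)+\mathcal V(f,g_0)}2
=I(f)+\frac{\epsilon_1+\epsilon_2}2 .
$$

The equality uses $\mathcal V(f,g_0)=-m=\sup_{\mathcal F}I$, which follows from (5). This is the stated bound.

For sharpness, let $d=1$ and $P=Q=\mathcal N(0,1)$, so that $g_0'(y)=y$ and $m=1$. With $f(x)=\frac12x^2-x$ and $\alpha=1$,

$$
\mathcal V(f,g)=-\tfrac32+\tfrac12\,\mathbb E\big[(g'(Y)-Y-1)^2\big].
$$

For $g(y)=\frac12y^2+2y$ we get $\epsilon_1=\epsilon_2=\frac12$ and $\|g'-g_0'\|^2_{L^2(Q)}=4$. ∎

## C Proof of Remark 3.2

Suppose that $f$ attains the supremum in (4) and that $g$ attains the corresponding infimum. By (5), $g_0$ attains this infimum too. Put $s(x,y)=f(x)+f^*(y)-\langle x,y\rangle\ge0$, so that

$$
\mathcal V(f,\tilde g)=-J(f,f^*)+\mathbb E_Q[s(\nabla\tilde g(Y),Y)].
$$

We claim that the last expectation has infimum $0$ over $\tilde g\in\mathtt{CVX}(Q)$, even if $f$ is not lower semicontinuous. Fix $z$ in the relative interior of $\{f<\infty\}$ and $\delta\in(0,1)$. If $f^{**}(x)<\infty$, then $(1-\delta)x+\delta z$ lies in this relative interior, on which $f=f^{**}$ (Rockafellar, 1970, Theorems 6.1, 7.4 and 12.2). Hence

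$$
f((1-\delta)x+\delta z)\le(1-\delta)f^{**}(x)+\delta f(z).
$$

Take $x=\nabla f^*(y)$ and apply (3) to $f^*$. For $\tilde g=(1-\delta)f^*+\delta\langle z,\cdot\rangle$, this gives $s(\nabla\tilde g(y),y)\le\delta\,s(z,y)$ for $Q$-a.e. $y$. Since $s(z,\cdot)\in L^1(Q)$, the claim follows as $\delta\downarrow0$.

Thus $s(\nabla g(Y),Y)=s(\nabla g_0(Y),Y)=0$ almost surely. If $s(x,y)=0$ and $f^*$ is differentiable at $y$, then $y$ minimizes $s(x,\cdot)$, so $x=\nabla f^*(y)$. Therefore $\nabla g=\nabla f^*=\nabla g_0$ holds $Q$-a.e. ∎

## D Further discussion of related work

The existence of an optimal map of gradient form is due to Brenier (1991). McCann (1995) and Gangbo and McCann (1996) developed the approach through cyclical monotonicity; see Chewi et al. (2024) for a recent exposition. The idea of obtaining the push-forward condition as the Euler–Lagrange equation of the dual problem belongs to Gangbo (1994), and Step 2 is a version of his argument. Testing with Lipschitz functions lets us avoid finding or tracking maximizers in the perturbed conjugate.

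The lattice structure of the dual problem is also classical. It appears for optimal pairs of the assignment problem in Shapley and Shubik (1971). Léger and Sylvestre (2025) use it to derive comparison principles for transport potentials on compact spaces. The device of taking a lower limit of near-optimizers with summable errors is borrowed from a standard proof of the Hahn decomposition theorem (see Fremlin, 2001, 231E). The passage to conjugates in (9) is the usual double convexification (Villani, 2003, Section 2.1).

Our contribution is to combine the lattice structure with summable errors to prove dual attainment, as in Step 1. We have not found this argument in the literature. The proofs of attainment known to us use compactness of potentials, Rockafellar's construction, or Komlós-type convex combinations as in Beiglböck and Schachermayer (2011).

Finally, the saddle-point structure in Step 3 is known once an optimal map and potential are available. Rout et al. (2022, Lemma 4.1) show that the optimal map solves the inner problem at every optimal potential. Selitskiy and Millard (2026, Theorem 3) state the analogue of (5) on compact sets, and emphasize that the objective does not depend on the potential at the optimal map. Both works take duality and the existence of the map from the classical theory, whereas Appendix A proves them.
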